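# Uniform improvement of model selection procedures in Gaussian regression and in drift estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit correction for estimates of polynomial growth in Gaussian regression. It never increases the mean square error, for any signal and at any design point, and it needs only a lower bound for the noise level. It strictly improves every non-constant penalized selection among finitely many weighted least squares estimates or linear models, in any dimension. For Mallows' criterion on nested models with known variance, it removes a fixed fraction of the excess risk over the oracle at every signal. For three classes of procedures in white noise, we combine strict domination with an oracle inequality having leading constant one and a logarithmic remainder. For Akaike's criterion and large observation times, both properties are carried over to the drift of an ergodic diffusion, under a weighted quadratic risk.

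## 1 Introduction

On a filtered probability space carrying a standard Wiener process $(w_t)$, consider the diffusion

$$\mathrm dy_t=S(y_t)\,\mathrm dt+\mathrm dw_t. \tag{1.1}$$

The drift $S$ is to be estimated on $[a,b]$ from the path up to time $T$. Galtchouk and Pergamenshchikov [6] reduced this problem to a heteroscedastic regression by sequential kernel estimates. They then chose among weighted least squares estimates by a penalized criterion.

Pchelintsev, Perelevskiy and Makarova [10] asked for an adaptive estimate with smaller risk, and used the shrinkage method of [9]. Their risk comparison is stated for a fixed weight vector. Their shrinkage acts only on coefficients that have weight one in every candidate, so it leaves the selected part of the estimate unchanged. This raises the question whether the selection itself can be improved at every signal, and by how much.

Admissible estimates of a normal mean are analytic [2, 11], so selection procedures are inadmissible. This argument gives neither a better estimate nor the size of the gain. The explicit improvements known to us rest on the James–Stein effect. Sclove, Morris and Radhakrishnan [12] treated a preliminary test of at least three constraints. Chen, Klusowski and Tan [3] treated nested least squares models whose successive dimensions differ by at least three. Aggregation methods [1, 4, 7] give oracle inequalities with leading constant one, but these inequalities do not imply domination of the selected estimate.

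The closest precursor of our construction is due to Shao and Strawderman [13]. They improved the positive-part James–Stein estimate by an oscillating perturbation near its corner.

We obtain the following results.

1. One explicit correction, computed from values of the given estimate alone, is harmless at every signal and every design point. It strictly improves any non-constant penalized selection among weighted least squares estimates or linear models (Theorems 1 and 2). No condition on dimensions, nesting or common unit weights is needed.
2. For nested or all-subset selection in an orthonormal basis, with a penalty proportional to the dimension, the gain is at least a fixed multiple of the search degrees of freedom of [14] (Theorem 3). Already in dimension one this order is optimal (Proposition 2).
3. For Akaike's criterion in dimension at least three, for arbitrary linear models of dimension at least three, and for weight families with three common unit weights, strict domination is compatible with an exact oracle inequality (Theorem 4).
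4. For Akaike's criterion, both properties hold in the model (1.1) for large $T$, in a weighted empirical risk and uniformly over the drift class of [10] (Theorem 5).

The numerical constants are explicit but not optimized.

Section 2 compares (1.1) with an exactly Gaussian regression. Section 3 constructs the improved estimates. Section 4 gives the oracle inequalities and returns to the diffusion. The proofs are in Section 5.

## 2 Passage to a Gaussian regression model

Let $\Sigma$ be a class of $L$-Lipschitz drifts for which (1.1) is recurrent. Put $h=(b-a)/(2n)$ and $x_k=a+2kh$ for $1\le k\le n$. Let $Q_k$ be the indicator of $(x_k-h,x_k+h]$. Fix $t_0<T$ and positive thresholds $H_k$ computed from the path up to time $t_0$. As in [6, 10], set

$$\tau_k=\inf\Big\{t\ge t_0:\int_{t_0}^tQ_k(y_s)\,\mathrm ds\ge H_k\Big\},\qquad Y_k=\frac1{H_k}\int_{t_0}^{\tau_k}Q_k(y_s)\,\mathrm dy_s .$$

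Recurrence makes every $\tau_k$ finite. The vector $Y$ is available at time $T$ on the event $\Gamma=\{\max_k\tau_k\le T\}$. We assume that, for some constant $c_0$ and all large $T$,

$$\sum_kH_k\le c_0T,\qquad n\ge T/c_0,\qquad \sup_{S\in\Sigma}\mathbf P_S(\Gamma^c)\le c_0T^{-2}. \tag{2.1}$$

In [10] one has $n\sim T$, and $H_k/(2hT)$ is a pilot estimate of the invariant density at $x_k$, with $\sum_kH_k\le(1+b-a)T$. Proposition 1 of [10] (see also [6]) states that, uniformly on the ergodic class considered there, $\mathbf P_S(\Gamma^c)$ decreases faster than any power of $T$. That design therefore satisfies (2.1).

The $Y_k$ contain a random approximation error. We remove it by a change of measure; related Gaussian approximations appear in [5].

**Proposition 1.** *Assume (2.1). For every $S\in\Sigma$ there is a probability $\tilde{\mathbf P}$ under which, given $\mathcal F_{t_0}$,*

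$$Y_k=S(x_k)+\sigma_k\xi_k,\qquad 1\le k\le n, \tag{2.2}$$

*with $\sigma_k^2=1/H_k$ and independent standard normal $\xi_k$. For every $F\in L^2(\tilde{\mathbf P})$,*

$$|\mathbf E_S F\mathbf 1_\Gamma-\tilde{\mathbf E}F|\le\eta_T(\tilde{\mathbf E}F^2)^{1/2}, \tag{2.3}$$

*where $\eta_T=O(T^{-1/2})$ uniformly on $\Sigma$.*

## 3 Improved estimates

We begin with one observation $X\sim\mathcal N(\theta,s^2)$, where $\theta\in\mathbb R$ and $s\ge1$ are both unknown. Let $\delta$ be a Borel function bounded in absolute value by a polynomial. Fix $0<\varepsilon\le1/8$. For $k\in\{-3,-1,1,3\}$ put

$$r_k=\delta(x+k\varepsilon)-x,\qquad (c_{-3},c_{-1},c_1,c_3)=(-1,3,-3,1).$$

Introduce two polynomials in $z$:

$$B_x(z)=r_3(1+z)^3-3r_1(1+z)^2(1-z)+3r_{-1}(1+z)(1-z)^2-r_{-3}(1-z)^3,$$

$$\Pi_x(z)=B_x(z)+25\varepsilon^2\max(|r_1|,|r_{-1}|)+25\varepsilon z^2-\frac8\varepsilon z^4 .$$

The correction is defined by

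$$D_\varepsilon(x)=\Big(-\max_{|z|\le1}\Pi_x(z)\Big)_+,\qquad g_\varepsilon(x)=\frac1{64}\sum_kc_kD_\varepsilon(x-k\varepsilon). \tag{3.1}$$

Computing $g_\varepsilon(x)$ takes seven values of $\delta$. The number $B_x(0)$ is a third difference of $\delta$, and $D_\varepsilon\le(-B_x(0))_+$. The correction therefore vanishes wherever $\delta$ is affine on a large enough neighbourhood.

The motivation is as follows. For a Bayes rule with $s=1$, the derivatives $\delta'$ and $\delta'''$ are the second and fourth posterior cumulants, so $\delta'''\ge-2(\delta')^2$. The function $D_\varepsilon$ detects third differences that are too negative for any Bayes rule.

A version without a tuning parameter is

$$\delta^*=\delta+\sum_{i\ge1}2^{-i}g_{\varepsilon_i},\qquad \varepsilon_i=2^{-i-2}. \tag{3.2}$$

We call $x_0$ a *break* of $\delta$ if there are two different affine functions $l_\pm$ with $\delta(x)=l_\pm(x)+o(|x-x_0|)$ as $x\to x_0\pm$. A break is thus a jump or a corner.

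**Theorem 1.** *For all $\theta\in\mathbb R$, $s\ge1$ and $0<\varepsilon\le1/8$,*

$$\mathbf E(\delta(X)+g_\varepsilon(X)-\theta)^2\le\mathbf E(\delta(X)-\theta)^2-\frac1{75}\,\mathbf E\Big[D_\varepsilon^2(X)\cosh^3\frac{\varepsilon(\theta-X)}{s^2}\Big]. \tag{3.3}$$

*The risk of $\delta^*$ never exceeds that of $\delta$. If $\delta$ has a break, it is strictly smaller for all $\theta$ and all $s\ge1$.*

Now consider the Gaussian regression (2.2) with an arbitrary mean vector. Suppose that $\sigma_k\ge\sigma$ for a known $\sigma>0$. Given an estimate $\hat S=(\hat S_k(Y))_{k\le n}$ of polynomial growth, define $S_k^*$ by applying (3.2) to $\hat S_k/\sigma$ as a function of $Y_k/\sigma$, with the other observations fixed.

We are interested in the procedures

$$\hat S=A_{\hat\lambda}Y,\qquad \hat\lambda=\operatorname{argmin}_\lambda\big\{|Y-A_\lambda Y|^2+\operatorname{pen}(\lambda)\big\}, \tag{3.4}$$

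where the penalties are arbitrary real numbers and ties are broken in a fixed order. The $A_\lambda$ are finitely many distinct matrices of one of two types:

- **(W)** weighted least squares: $A_\lambda$ is diagonal in a fixed orthonormal basis, with diagonal $\lambda\in[0,1]^n$;
- **(P)** orthogonal projections onto arbitrary subspaces.

Given the pilot observations, the procedure of [6] is of type (W). Best subset regression with any design is of type (P).

**Theorem 2.** *In the model (2.2), for every estimate of polynomial growth, every $S$ and every $k$,*

$$\mathbf E(S_k^*-S(x_k))^2\le\mathbf E(\hat S_k-S(x_k))^2 .$$

*Let $\hat S$ be a procedure (3.4) of type (W) or (P), with $\hat\lambda$ not almost surely constant. Then there is an index $k$ for which the inequality is strict at every $S$.*

These inequalities hold for all variances above $\sigma^2$. By conditioning, they also hold for random variances above $\sigma^2$ that are independent of $(\xi_k)$, provided the risks are finite.

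We next measure the gain. Let

$$X=\theta+\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad R(\tilde\theta,\theta)=\mathbf E|\tilde\theta-\theta|^2. \tag{3.5}$$

Let $\mathcal M$ be a collection of subsets of $\{1,\dots,d\}$. Let $\hat m\in\mathcal M$ maximize

$$C_m=\sum_{j\in m}X_j^2-\operatorname{pen}(m),$$

and put $\hat\theta_j=X_j\mathbf 1_{\{j\in\hat m\}}$. Almost surely $\hat\theta_j=X_j\mathbf 1_{\{|X_j|>t_j\}}$, where

$$t_j^2=\Big(\max_{m\not\ni j}C_m-\max_{m\ni j}(C_m-X_j^2)\Big)_+\in[0,\infty]$$

does not depend on $X_j$. Define $\theta_j^*$ by adding to this threshold rule its correction (3.1) with

$$\varepsilon=\frac{t_j}{8(1+t_j^2)} .$$

No correction is made if $t_j\in\{0,\infty\}$.

Let $\varphi$ be the standard normal density. Put $q_j(t)=t[\varphi(t-\theta_j)+\varphi(t+\theta_j)]$, with $q_j(\infty)=0$. Integration by parts in $X_j$ shows that the search degrees of freedom [14, 15] equal

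$$\operatorname{sdf}(\theta):=\mathbf E\langle\xi,\hat\theta\rangle-\mathbf E|\hat m|=\sum_j\mathbf E\,q_j(t_j).$$

By *AIC* we mean the case $\mathcal M=\{\{1,\dots,m\}:0\le m\le d\}$ with penalty $2m$. We then identify a model with its size.

**Theorem 3.** *The following statements hold for every $\theta\in\mathbb R^d$.*

*(i) For any collection, any penalty and every $j$,*

$$\mathbf E(\theta_j^*-\theta_j)^2\le\mathbf E(\hat\theta_j-\theta_j)^2-\frac1{300}\,\mathbf E\,\frac{t_j^2}{1+t_j^2}\,q_j(t_j).$$

*(ii) Let $\mathcal M$ be closed under unions and intersections, and let $\operatorname{pen}(m)=\alpha|m|$ with $\alpha>0$. Then*

$$R(\theta^*,\theta)\le R(\hat\theta,\theta)-\frac{\alpha}{300(1+\alpha)}\operatorname{sdf}(\theta).$$

*If $\alpha=2$ and $R_0(\theta)$ is the smallest risk of a fixed model in $\mathcal M$, then*

$$R(\theta^*,\theta)-R_0(\theta)\le\Big(1-\frac1{900}\Big)\big(R(\hat\theta,\theta)-R_0(\theta)\big).$$

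*(iii) For AIC, $|\theta^*-\hat\theta|^2\le d$ almost surely, and*

$$R(\theta^*,\theta)\le R(\hat\theta,\theta)-\mathbf P(\hat m<d)/1250 .$$

The gain in (i) has the right order for every threshold.

**Proposition 2.** *Let $d=1$ and $\hat\theta=X\mathbf 1_{\{|X|>t\}}$ with $t>0$. If some estimate improves the risk of $\hat\theta$ by at least $c\,t^2(1+t^2)^{-1}q_1(t)$ at every $\theta$, then $c\le2$.*

## 4 Oracle inequalities

A dominating estimate inherits every oracle inequality of the original procedure. We now show that it can satisfy a sharper one, over a larger family.

In the model (3.5), let $(A_\lambda)_{\lambda\in\Lambda}$ be $M$ matrices of operator norm at most one. The family must contain the identity and the candidates of a given procedure $\hat\theta=A_{\hat\lambda}X$. It may contain any further matrices, for instance Pinsker weights.

Let $g$ and $u\ge0$ be statistics with $|g|\le d^{-1/2}$. Put $f_\lambda=A_\lambda X+g$, and $f_w=\sum_\lambda w_\lambda f_\lambda$ for a probability vector $w$ on $\Lambda$. Define the cost function

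$$J(w)=\frac12|X-f_w|^2+\sum_\lambda w_\lambda\Big(\frac12|X-f_\lambda|^2+2\operatorname{tr}A_\lambda+u\mathbf 1_{\{\lambda\ne\hat\lambda\}}\Big),$$

and set

$$\theta^{**}=f_{\hat w},\qquad \hat w\in\operatorname{argmin}_wJ(w). \tag{4.1}$$

For $g=0$ and $u=0$ this is the $Q$-aggregate of [1, 4], whose analysis we follow. Here the price $u$ is charged for leaving the selected model, and the gain from $g$ pays for the rare occasions on which leaving it is a mistake.

**Proposition 3.** *There is a nonnegative function $W$ of $(X,\theta)$ with $\mathbf Ee^{W/40}\le M^2$ such that, for every value of $X$,*

$$|\theta^{**}-\theta|^2\le|\hat\theta+g-\theta|^2+(W-u)_+, \tag{4.2}$$

$$|\theta^{**}-\theta|^2\le\min_{\lambda\in\Lambda}|A_\lambda X-\theta|^2+W+u+1+2|\xi|/\sqrt d. \tag{4.3}$$

We consider three classes of procedures. For each we specify a correction $g$ and a number $\gamma$.

**(A)** AIC with $d\ge3$. Take $\gamma=1/(5000d)$ and, with $\theta^*$ from Theorem 3,

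$$g=\frac1{2d}\Big(\theta^*-\hat\theta-\frac{X\,\mathbf 1_{\{\hat m=d\}}}{1+|X|^2}\Big).$$

**(B)** The rule (3.4) of type (P), applied to $X$, with all subspaces of dimension at least three and penalties in $[0,\bar p]$. Take $\gamma=1/((2+\bar p)\sqrt d)$ and

$$g=-\frac{\hat\theta}{\sqrt d\,\Psi},\qquad \Psi=|\hat\theta|^2-\operatorname{pen}(\hat\lambda)+\bar p+1 .$$

**(C)** Any rule that selects among diagonal matrices whose first three weights equal one, as in [10]. Take $\gamma=1/(2\sqrt d)$ and

$$g_j=-\frac{X_j\mathbf 1_{\{j\le3\}}}{\sqrt d\,(1+X_1^2+X_2^2+X_3^2)} .$$

**Theorem 4.** *In each of the cases (A)–(C), take $u=80\ln\big(300M(d+|X|^2)/\gamma\big)$. Then, for every $\theta\in\mathbb R^d$,*

$$R(\theta^{**},\theta)\le R(\hat\theta,\theta)-\frac{\gamma}{2(d+|\theta|^2)}$$

*and*

$$R(\theta^{**},\theta)\le\min_{\lambda\in\Lambda}R(A_\lambda X,\theta)+80\ln\frac{700M^2(d+|\theta|^2)}{\gamma}.$$

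Some hypothesis on the procedure is needed, since the rule that always selects $X/2$ is admissible.

The gain can be of the order of the risk itself. If all $\theta_j=1$, model $m$ has loss $d+\sum_{j\le m}(\xi_j^2-1)$, so AIC has risk $d+O(\sqrt d)$ by Doob's inequality. Adding $I_d/2$ to its candidates gives $R(\theta^{**},\theta)\le d/2+O(\ln d)$.

We now return to (1.1). For functions on the grid put

$$(f,f')_H=\sum_kH_kf(x_k)f'(x_k),\qquad \mathcal R(\tilde S,S)=\frac1T\,\mathbf E_S(\tilde S-S,\tilde S-S)_H .$$

For the design of [10], this is the empirical quadratic risk weighted by the pilot estimate of the invariant density.

Let $\phi_1,\dots,\phi_d$ be obtained by orthonormalizing $1,x,\dots,x^{d-1}$ in $(\cdot,\cdot)_H$, and put $X_j=(Y,\phi_j)_H$. Every statistic $\tilde\theta(X)$ defines a drift estimate $\mathbf 1_\Gamma\sum_j\tilde\theta_j\phi_j$. Let $\Lambda\subset[0,1]^d$ be a set of $M$ weight vectors that contains the $d+1$ vectors used by AIC. We define:

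- $\hat S_\lambda$ from $(\lambda_jX_j)_{j\le d}$;
- $\hat S$ from the AIC estimate $\hat\theta$;
- $S^\circ$ from the estimate $\theta^*$ of Theorem 3;
- $S^{**}$ from (4.1), with $g=(\theta^*-\hat\theta)/d$ and $u=80\ln(MT)$.

**Theorem 5.** *Assume (2.1), and let $d=d(T)$ satisfy $d^3/T\to\infty$ and $d^2/T\to0$. There is $T_0$, independent of $\Lambda$, such that for all $T\ge T_0$ and all $S\in\Sigma$,*

$$\mathcal R(S^\circ,S)\le\mathcal R(\hat S,S)-\frac1{4000\,T}$$

*and*

$$\mathcal R(S^{**},S)\le\min\Big\{\mathcal R(\hat S,S)-\frac1{4000\,dT},\ \ \min_{\lambda\in\Lambda}\mathcal R(\hat S_\lambda,S)+\frac{200\ln(MT)}T\Big\}.$$

## 5 Proofs

### 5.1 Proof of Proposition 1

For $v\in\mathbb R^n$ put

$$U=\sum_k\int_{t_0}^{\tau_k}Q_k(y_t)(S(y_t)-S(x_k))\,\mathrm dw_t,\qquad V=\sum_kv_k\int_{t_0}^{\tau_k}Q_k(y_t)\,\mathrm dw_t .$$

The cells are disjoint, so the terminal brackets satisfy

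$$\langle V\rangle=\sum_kv_k^2H_k,\qquad \langle U\rangle\le\varkappa:=c_0L^2h^2T=O(1/T).$$

Define $\mathrm d\tilde{\mathbf P}=\zeta\,\mathrm d\mathbf P_S$ with $\zeta=e^{-U-\langle U\rangle/2}$. We have $\sum_kv_kH_k(Y_k-S(x_k))=V+\langle U,V\rangle$, and

$$\zeta\,e^{V+\langle U,V\rangle}=e^{V-U-\langle V-U\rangle/2}\,e^{\langle V\rangle/2}.$$

The brackets are bounded, so the first factor on the right has conditional mean one given $\mathcal F_{t_0}$. This identifies the conditional Laplace transform under $\tilde{\mathbf P}$ and proves (2.2).

Both $\mathbf E_S\zeta^{-1}$ and $\mathbf E_S\zeta^2$ are at most $e^\varkappa$. Hence

$$\tilde{\mathbf E}(\zeta^{-1}-1)^2\le e^\varkappa-1,\qquad \tilde{\mathbf P}(\Gamma^c)\le(e^\varkappa\mathbf P_S(\Gamma^c))^{1/2}.$$

The left side of (2.3) is at most $\tilde{\mathbf E}|F|(|\zeta^{-1}-1|+\mathbf 1_{\Gamma^c})$. The Cauchy–Schwarz inequality gives (2.3) with $\eta_T=(e^\varkappa-1)^{1/2}+(c_0e^\varkappa T^{-2})^{1/4}$. ∎

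### 5.2 Proof of Theorem 1

Let $p$ be the density of $X$. For fixed $x$ put

$$v=\frac{\varepsilon(\theta-x)}{s^2},\qquad z=\tanh v,\qquad \kappa=e^{4\varepsilon^2/s^2},\qquad \omega=e^{-9\varepsilon^2/(2s^2)} .$$

Then

$$p(x\pm3\varepsilon)=\omega p(x)e^{\pm3v},\qquad p(x\pm\varepsilon)=\kappa\omega p(x)e^{\pm v},$$

and $\delta(x+k\varepsilon)-\theta=r_k-s^2v/\varepsilon$. Write $\mu(x)=\omega p(x)\cosh^3v$. Using $e^{\pm v}=(1\pm z)\cosh v$ and $\sinh3v=3\sinh v+4\sinh^3v$, we obtain

$$\begin{aligned}\frac1{\mu(x)}\sum_kc_k(\delta(x+k\varepsilon)-\theta)p(x+k\varepsilon)={}&B_x(z)-3(\kappa-1)\frac{r_1e^v-r_{-1}e^{-v}}{\cosh^3v}\\&+\frac{6s^2(\kappa-1)}\varepsilon\,\frac{v\sinh v}{\cosh^3v}-\frac{8s^2}\varepsilon\,vz^3 .\end{aligned}$$

Since $s\ge1$ and $\varepsilon\le1/8$,

$$6(\kappa-1)\le6s^2(\kappa-1)\le6(e^{4\varepsilon^2}-1)\le25\varepsilon^2 .$$

Also $v\sinh v/\cosh^3v\le z^2$ and $vz^3\ge z^4$. The right side of the identity is therefore at most $\Pi_x(z)$, and $\Pi_x(z)\le-D_\varepsilon(x)$ wherever $D_\varepsilon(x)>0$.

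All the functions involved have polynomial growth, so we may translate the integration variable term by term. This gives

$$2\int g_\varepsilon(\delta-\theta)p=\frac2{64}\int D_\varepsilon(x)\sum_kc_k(\delta(x+k\varepsilon)-\theta)p(x+k\varepsilon)\,\mathrm dx\le-\frac2{64}\int D_\varepsilon^2\mu .$$

Since $\sum_k|c_k|=8$, the Cauchy–Schwarz inequality yields

$$g_\varepsilon^2(x)\le\frac8{64^2}\sum_k|c_k|D_\varepsilon^2(x-k\varepsilon).$$

Moreover,

$$\sum_k|c_k|p(x+k\varepsilon)=\omega p(x)(2\cosh3v+6\kappa\cosh v)\le8\kappa\mu(x).$$

Hence $\int g_\varepsilon^2p\le\frac\kappa{64}\int D_\varepsilon^2\mu$. Inequality (3.3) follows, because

$$(2-\kappa)\omega\ge(2-e^{1/16})e^{-9/128}>64/75 .$$

The series (3.2) converges, since $|g_\varepsilon(x)|\le\sup_{|x'-x|\le1}|\delta(x')|$. By convexity of the loss, the gain of $\delta^*$ is at least the average of the gains in (3.3) with weights $2^{-i}$.

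It remains to show that a break $x_0$ makes $D_\varepsilon$ positive on an interval for every small $\varepsilon$. Write $x=x_0+\varepsilon y$.

*Jumps.* Let $\Delta=\delta(x_0+)-\delta(x_0-)\ne0$. If $\Delta>0$, take $|y|\le1/2$; then $B_x(0)\to-2\Delta$ uniformly. If $\Delta<0$, take $|y+2|\le1/2$; then $B_x(0)\to\Delta$. The $r_k$ stay bounded, so for $|z|\le1$,

$$\Pi_x(z)-B_x(0)\le C(|z|+\varepsilon)-8z^4/\varepsilon\le C'\varepsilon^{1/3}.$$

Thus $D_\varepsilon(x)>0$ for small $\varepsilon$.

*Corners.* Suppose the one-sided limits agree and the slope changes by $\Delta\ne0$. Then

$$B_x(0)=\Delta\varepsilon\sum_kc_k(y+k)_++o(\varepsilon).$$

The sum equals $y+3$ on $(-3,-1)$ and $y-3$ on $(1,3)$. So $B_x(0)\le-|\Delta|\varepsilon/3$ on one of the intervals $|y\pm2|\le1/2$, for small $\varepsilon$. The $r_k$ differ from one another by $O(\varepsilon)$, so the polynomial $B_x(z)-8r_1z^3$ has coefficients $O(\varepsilon)$. Consequently,

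$$\Pi_x(z)-B_x(0)\le C(\varepsilon|z|+|z|^3+\varepsilon^2)-8z^4/\varepsilon\le C'\varepsilon^{5/3},$$

and again $D_\varepsilon(x)>0$ for small $\varepsilon$. ∎

### 5.3 Proof of Theorem 2

The first assertion is Theorem 1, applied conditionally on $(Y_i)_{i\ne k}$. For the second, it suffices to find $k$ such that $\hat S_k$ has a break on a set of lines parallel to the $k$-th axis that has positive measure. This property does not depend on $S$.

*Type (P).* The function

$$\Phi(y)=\max_\lambda\big(|A_\lambda y|^2-\operatorname{pen}(\lambda)\big)$$

is continuous. On each line parallel to the $k$-th axis it is piecewise quadratic, with derivative $2\hat S_k$ outside a finite set.

Suppose that, for each $k$, almost no such line contains a break. Then $\Phi$ is a polynomial of degree at most two on almost every coordinate line, and by continuity on every one. Hence $\Phi$ is a polynomial on $\mathbb R^n$. It agrees with one of the competing quadratics on an open set, and so everywhere. The quadratics are distinct, so $\hat\lambda$ is almost surely constant. This is a contradiction.

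*Type (W).* Let $\beta_j$ be the coefficients of $y$ in the given basis. The costs

$$\sum_j(1-\lambda_j)^2\beta_j^2+\operatorname{pen}(\lambda)$$

are affine functions of $(\beta_j^2)\in(0,\infty)^n$ with distinct gradients. Their tie hyperplanes divide this orthant into cells, on each of which $\hat\lambda$ is constant. Some two adjacent cells have different winners $\lambda$ and $\lambda'$. Choose $y^0$ corresponding to a relative interior point of their common facet.

Near $y^0$ the two selection regions are separated by a smooth hypersurface. At $y^0$, its normal and the jump $(A_\lambda-A_{\lambda'})y^0$ have the coefficients

$$(\lambda_j-\lambda_j')(2-\lambda_j-\lambda_j')\beta_j\qquad\text{and}\qquad(\lambda_j-\lambda_j')\beta_j,$$

respectively. Their inner product is positive. Hence, in the original coordinates, both vectors have a nonzero $k$-th component for some $k$. Every line parallel to the $k$-th axis that passes close enough to $y^0$ crosses the hypersurface, and $\hat S_k$ jumps there. ∎

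### 5.4 Proof of Theorem 3

**(i)** Condition on all coordinates except the $j$-th. We then have

$$\delta(x)=x\mathbf 1_{\{|x|>t\}},\qquad \varepsilon=\frac t{8(1+t^2)}\le\min\Big(\frac1{16},\frac t8\Big).$$

For $|x-t|<\varepsilon$ we have $r_{-3}=r_{-1}=-x$, $r_1=\varepsilon$ and $r_3=3\varepsilon$. Therefore

$$\frac{\Pi_x(z)}x=-2+6z^2-4z^3+\frac\varepsilon x\big(6z(1+z)^2+25z^2\big)+25\varepsilon^2-\frac{8z^4}{\varepsilon x}.$$

Here $\varepsilon/x\le1/7$, $\varepsilon x\le1/8$ and $25\varepsilon^2<0.1$.

For $0\le z\le1$, the total cubic term is negative and $6z\le1+9z^2$. Thus

$$\Pi_x(z)/x\le-1.9+\tfrac17+\tfrac{88}7z^2-64z^4\le-1.9+\tfrac17+\tfrac{(88/7)^2}{256}<-\tfrac98 .$$

For $-1\le z\le0$,

$$\Pi_x(z)/x\le-1.9+\tfrac{95}7z^2-64z^4\le-1.9+\tfrac{(95/7)^2}{256}<-\tfrac98 .$$

Hence $D_\varepsilon(x)\ge9x/8$ for $|x-t|<\varepsilon$. In the notation of Section 5.2, on the same interval,

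$$p(t)\le p(x)e^{|v|}\le\tfrac{32}{27}\,p(x)\cosh^3v,$$

because $(1+z)^2(1-z)\le32/27$ on $[0,1]$. This interval contributes to the gain in (3.3) at least

$$\frac1{75}\cdot\frac{81}{64}\cdot\frac{27}{32}\cdot2\varepsilon t^2\,p(t)\ge\frac{t^3\,p(t)}{300(1+t^2)} .$$

Since $\delta$ is odd, $\Pi_{-x}(z)=\Pi_x(-z)$, so $D_\varepsilon$ is even. The interval around $-t$ therefore contributes the same expression with $p(-t)$. This proves (i).

**(ii)** We write the sums over $j$ as surface integrals, in the manner of [8]. For $m\subsetneq m'$, let $F_{mm'}$ be the set where $m$ and $m'$ are the only maximizers. It is a relatively open part of the cylinder

$$\sum_{j\in m'\setminus m}x_j^2=\varrho^2,\qquad \varrho^2=\alpha|m'\setminus m|,$$

whose unit normal has components $x_j/\varrho$ for $j\in m'\setminus m$.

On almost every line parallel to the $j$-th axis with $0<t_j<\infty$, the best model $m\not\ni j$ and the best model $m'\ni j$ are unique. They are the only maximizers at $x_j=\pm t_j$. The identity $C_m+C_{m'}=C_{m\cap m'}+C_{m\cup m'}$ shows that $m\cap m'$ is also a maximizer there, so $m\subset m'$. Conversely, $|x_j|=t_j$ on $F_{mm'}$ whenever $j\in m'\setminus m$.

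Let $p$ be the density of $X$. Projecting along each axis gives, for every bounded Borel $f\ge0$,

$$\sum_j\mathbf E f(t_j^2)q_j(t_j)=\sum_{m\subsetneq m'}\int_{F_{mm'}}\frac1\varrho\sum_{j\in m'\setminus m}x_j^2f(x_j^2)\;p\,\mathrm d\mathcal H^{d-1}.$$

For $f=1$ the left side is $\operatorname{sdf}(\theta)$. Now take $f(y)=y/(1+y)$. The function $yf(y)$ is convex, and on $F_{mm'}$ the numbers $x_j^2$, $j\in m'\setminus m$, have mean $\alpha$. By Jensen's inequality the inner sum is at least $\frac\alpha{1+\alpha}\sum_{j\in m'\setminus m}x_j^2$. Together with (i), this gives the first bound.

For $\alpha=2$ we have, as in [15],

$$R(\hat\theta,\theta)=\mathbf E\min_m\Big(\sum_{j\notin m}X_j^2+2|m|-d\Big)+2\operatorname{sdf}(\theta)\le R_0(\theta)+2\operatorname{sdf}(\theta).$$

The gain is at least $\operatorname{sdf}(\theta)/450$, and the second bound follows.

**(iii)** If $\hat m=j-1$, then $|X_j|\le t_j\le\sqrt2$. For $0\le x\le t\le\sqrt2$,

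$$\varphi(x-\theta_j)+\varphi(x+\theta_j)=2\varphi(x)e^{-\theta_j^2/2}\cosh(x\theta_j)\le e\,[\varphi(t-\theta_j)+\varphi(t+\theta_j)].$$

Hence $\mathbf P(\hat m=j-1)\le e\,\mathbf Eq_j(t_j)$. Summing over $j$ gives $\operatorname{sdf}(\theta)\ge\mathbf P(\hat m<d)/e$. The risk bound follows from (ii), since $450e<1250$.

It remains to bound the correction. For the threshold rule and $x\ge0$, the third difference $B_x(0)$ is negative only if $|x-t|\le\varepsilon$, and then it equals $-2x$. So $g_\varepsilon(y)\ne0$ implies $\big||y|-t\big|\le4\varepsilon$. For almost every such $y$, only one term of (3.1) is nonzero, and

$$|g_\varepsilon(y)|\le\tfrac6{64}(t+\varepsilon)\le|y|/2,\qquad y^2-t^2\le8\varepsilon t+16\varepsilon^2\le2 .$$

Suppose some index $j\le\hat m$ is corrected, and take the first one. Then

$$C_{\hat m}-\max_{m<j}C_m=X_j^2-t_j^2\le2,$$

so $\sum_{j\le i\le\hat m}X_i^2\le2\hat m+2$. Also $C_d\le C_{\hat m}$ gives

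$$|X-\hat\theta|^2\le2(d-\hat m). \tag{5.1}$$

The sum of $X_i^2$ over all corrected indices is thus at most $2d+2\le4d$. Hence $|\theta^*-\hat\theta|^2\le d$. ∎

### 5.5 Proof of Proposition 2

Take the finite prior $e^{-\theta^2/(2K)}\mathrm d\theta$ plus an atom of mass $\beta/\varphi(t)$ at zero, where $\beta\in\{0,1\}$. The marginal density of $X$ is $m_K=f_K+\beta\rho$, where

$$f_K(x)=\sqrt{\tfrac K{K+1}}\,e^{-x^2/(2K+2)},\qquad \rho(x)=e^{(t^2-x^2)/2}.$$

The Bayes rule is $\delta_K=\frac K{K+1}\,xf_K/m_K$. The integrated gain of any estimate over $\hat\theta$ is at most $\int(\hat\theta-\delta_K)^2m_K$, and the integral of $q_1(t)$ against the prior is $2t\,m_K(t)$.

Dropping the factor $K/(K+1)$ changes $\delta_K$ by $O(K^{-1/4})$ in $L^2(m_K)$. Letting $K\to\infty$, dominated convergence gives

$$\frac{c\,t^2}{1+t^2}\,2t(1+\beta)\le\int_{|x|\le t}\frac{x^2\,\mathrm dx}{1+\beta\rho}+\beta\int_{|x|>t}\frac{x^2\rho^2\,\mathrm dx}{1+\rho}.$$

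For $t\le1$ take $\beta=0$. The right side is $2t^3/3$, so $c\le2/3$.

For $t\ge1$ take $\beta=1$. The first integral is at most $2t\int_0^tx\rho^{-1}\,\mathrm dx\le2t$. The second is at most $\int_t^\infty x^2\rho\,\mathrm dx\le t+1/t\le2t$. Hence $c\le(1+t^2)/t^2\le2$. ∎

### 5.6 Proof of Proposition 3

For $G=A_\lambda-A_\mu$ put

$$W_{\lambda\mu}=2\langle\xi,GX\rangle-2\operatorname{tr}G-\tfrac12|GX|^2,\qquad W=\max_{\lambda,\mu}W_{\lambda\mu}\ge0 .$$

Up to a term independent of $w$,

$$J(w)=|f_w-\theta|^2+\frac12\sum_\lambda w_\lambda|f_\lambda-f_w|^2-2\sum_\lambda w_\lambda\big(\langle\xi,f_\lambda\rangle-\operatorname{tr}A_\lambda\big)+u(1-w_{\hat\lambda}).$$

The quadratic part of $J$ is $\frac12|f_w|^2$. Hence $f_{\hat w}$ is unique, and the value of $J$ at the vertex $\mu$ is at least $J(\hat w)+\frac12|f_\mu-f_{\hat w}|^2$. Also

$$\sum_\lambda\hat w_\lambda|f_\lambda-f_{\hat w}|^2+|f_\mu-f_{\hat w}|^2=\sum_\lambda\hat w_\lambda|f_\lambda-f_\mu|^2 .$$

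Combining these facts gives

$$|\theta^{**}-\theta|^2-|f_\mu-\theta|^2\le\sum_\lambda\hat w_\lambda W_{\lambda\mu}+u\mathbf 1_{\{\mu\ne\hat\lambda\}}-u(1-\hat w_{\hat\lambda}).$$

For $\mu=\hat\lambda$ the right side equals $\sum_{\lambda\ne\hat\lambda}\hat w_\lambda(W_{\lambda\hat\lambda}-u)$, which proves (4.2).

For any $\mu$ the right side is at most $W+u$. Choose $\mu$ to minimize $|A_\mu X-\theta|$. This minimum is at most $|\xi|$, because the identity is in the family. Since $|g|\le d^{-1/2}$, we obtain (4.3).

For the exponential moment, let $\nu=1/10$ and note that $\|G\|\le2$. The change of variables $\xi\mapsto\xi-\nu G(\theta+\xi)$ gives

$$\mathbf E\,e^{\nu(\langle\xi,GX\rangle-\operatorname{tr}G)-\nu^2|GX|^2/2}=\frac{e^{-\nu\operatorname{tr}G}}{\det(I-\nu G)}=\exp\sum_{k\ge2}\frac{\nu^k\operatorname{tr}G^k}k\le e^{\nu^2\|G\|_F^2}.$$

Here we used $|\operatorname{tr}G^k|\le2^{k-2}\|G\|_F^2$. A second Gaussian integral gives

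$$\mathbf E\,e^{-2\nu^2|GX|^2}\le\det(I+4\nu^2G^\top G)^{-1/2}\le e^{-\nu^2\|G\|_F^2},$$

since $\ln(1+y)\ge y/2$ on $[0,1]$. The geometric mean of the two integrands is $e^{W_{\lambda\mu}/40}$. By the Cauchy–Schwarz inequality its expectation is at most one. Summing over the pairs $(\lambda,\mu)$ completes the proof. ∎

### 5.7 Proof of Theorem 4

In all three cases $|g|\le d^{-1/2}$ almost surely; in case (A) this uses Theorem 3(iii). We first show that

$$R(\hat\theta+g,\theta)\le R(\hat\theta,\theta)-\frac\gamma{d+|\theta|^2}. \tag{5.2}$$

We use a one-sided form of Stein's identity. Let $f_j$ be bounded and piecewise smooth in $x_j$, with bounded derivative and only upward jumps. Then integration by parts gives $\mathbf E\xi_jf_j\ge\mathbf E\partial_jf_j$, where $\partial_j$ is the pointwise derivative. If this holds for all $j$ and $\langle f,\hat\theta-X\rangle=0$, then

$$R(\hat\theta,\theta)-R(\hat\theta-f,\theta)\ge\mathbf E\big(2\operatorname{div}f-|f|^2\big). \tag{5.3}$$

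Using the sign of the jump terms in this way is close to the argument of [3].

*Case (A).* Take $f=X\mathbf 1_{\{\hat m=d\}}/(1+|X|^2)$. The event $\{\hat m=d\}$ is increasing in each $X_j^2$, so the jumps are upward. Since $d\ge3$, the gain in (5.3) is at least $\mathbf E\mathbf 1_{\{\hat m=d\}}/(1+|X|^2)$.

The estimate $\hat\theta+g$ is the convex combination of $\theta^*$, $\hat\theta-f$ and $\hat\theta$ with weights $1/(2d)$, $1/(2d)$ and $1-1/d$. By Theorem 3(iii), its gain is at least $(2500d)^{-1}\mathbf E(1+|X|^2)^{-1}$. Jensen's inequality gives (5.2).

*Case (B).* The function $\Psi$ is a maximum of convex quadratics. It is therefore convex and continuous, with $\nabla\Psi=2\hat\theta$ almost everywhere. Moreover,

$$1+|\hat\theta|^2\le\Psi\le|X|^2+\bar p+1 .$$

Hence $f=\hat\theta/\Psi$ has only upward jumps, and

$$\operatorname{div}f\ge\frac3\Psi-\frac{2|\hat\theta|^2}{\Psi^2}\ge\frac1\Psi,\qquad |f|^2\le\frac1\Psi .$$

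By (5.3) and convexity, the correction $g=-f/\sqrt d$ gains at least $d^{-1/2}\,\mathbf E\Psi^{-1}$. Jensen's inequality gives (5.2).

*Case (C).* Only the first three coordinates change, and on them $\hat\theta=X$. The calculation of case (B) for a single three-dimensional model gives a gain of at least $d^{-1/2}/(4+|\theta|^2)$. This implies (5.2).

Next we bound the last term of (4.2). We have

$$d+|\theta|^2\le2(d+|X|^2)(1+|\xi|^2/d),\qquad \mathbf E(1+|\xi|^2/d)^2\le6,$$

and so $\mathbf E(d+|X|^2)^{-2}\le24(d+|\theta|^2)^{-2}$. Since $y_+\le30e^{y/80}$, the Cauchy–Schwarz inequality yields

$$\mathbf E(W-u)_+\le30M\big(\mathbf Ee^{-u/40}\big)^{1/2}\le\frac{\gamma\sqrt{24}}{10(d+|\theta|^2)}\le\frac\gamma{2(d+|\theta|^2)} .$$

Together with (4.2) and (5.2), this proves the first assertion.

For the second, Jensen's inequality gives

$$\mathbf EW\le80\ln M,\qquad \mathbf Eu\le80\ln\big(600M(d+|\theta|^2)/\gamma\big).$$

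The last two terms of (4.3) have total mean at most $3$, and $600e^{3/80}<700$. ∎

### 5.8 Proof of Theorem 5

Put $\theta_j=(S,\phi_j)_H$ and $\xi=X-\theta$. By Proposition 1, under $\tilde{\mathbf P}$ and given $\mathcal F_{t_0}$, the vector $X$ follows (3.5). For two of our estimates, $T$ times the difference of their risks equals $\mathbf E_SF\mathbf 1_\Gamma$, where $F$ is the difference of their losses $|\tilde\theta-\theta|^2$. Write $\|\cdot\|_2$ for the norm of $L^2(\tilde{\mathbf P})$.

Let $m=\lfloor d/2\rfloor$. By Jackson's theorem, $S$ is approximated uniformly on $[a,b]$, within $CL(b-a)/m$, by a polynomial of degree less than $m$. With (2.1) this gives

$$\sum_{m<j\le d}\theta_j^2\le C'T/d^2=o(d).$$

The event $\{\hat m=d\}$ requires $\sum_{m<j\le d}X_j^2\ge2(d-m)$. By Markov's inequality its probability under $\tilde{\mathbf P}$ is at most $2/3$ for large $T$, uniformly on $\Sigma$.

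For $0<\beta\le1$ let

$$F_\beta=|\hat\theta+\beta(\theta^*-\hat\theta)-\theta|^2-|\hat\theta-\theta|^2 .$$

Theorem 3(iii) and convexity give $\tilde{\mathbf E}F_\beta\le-\beta/3750$. By Theorem 3(iii) and (5.1),

$$|F_\beta|\le\beta\big(d+2\sqrt d(\sqrt{2d}+|\xi|)\big),$$

so $\|F_\beta\|_2\le6\beta d$. Inequality (2.3) now yields

$$\mathbf E_SF_\beta\mathbf 1_\Gamma\le-\beta\Big(\frac1{3750}-6d\eta_T\Big). \tag{5.4}$$

Since $d\eta_T\to0$, the choice $\beta=1$ proves the bound for $S^\circ$.

For $u=80\ln(MT)$, Proposition 3 gives

$$\|(W-u)_+\|_2\le30Me^{-u/80}=30/T=o(1/d).$$

Combining (4.2), (2.3) and (5.4) with $\beta=1/d$ proves the first bound for $S^{**}$.

Finally, by (4.3), the loss of $\theta^{**}$ exceeds that of any $A_\lambda X$ by at most

$$F'=2u+(W-u)_++1+2|\xi|/\sqrt d .$$

By (2.3),

$$\mathbf E_SF'\mathbf 1_\Gamma\le(1+\eta_T)\big(160\ln(MT)+3+30/T\big)\le200\ln(MT)$$

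for large $T$. None of the conditions imposed on $T$ depends on $\Lambda$ or on $S\in\Sigma$. ∎

## References

1. P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46 (2018), 30–59.
2. L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42 (1971), 855–903.
3. X. Chen, J. M. Klusowski, Y. S. Tan. Error reduction from stacked regressions. arXiv:2309.09880 (2023).
4. D. Dai, P. Rigollet, L. Xia, T. Zhang. Aggregation of affine estimators. *Electron. J. Stat.* 8 (2014), 302–327.
5. A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137 (2007), 25–47.
6. L. Galtchouk, S. Pergamenshchikov. Adaptive sequential estimation for ergodic diffusion processes in quadratic metric. *J. Nonparametr. Stat.* 23 (2011), 255–285.
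7. G. Leung, A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52 (2006), 3396–3410.
8. F. R. Mikkelsen, N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* 54 (2018), 819–841.
9. E. Pchelintsev. Improved estimation in a non-Gaussian parametric regression. *Stat. Inference Stoch. Process.* 16 (2013), 15–28.
10. E. Pchelintsev, S. Perelevskiy, I. Makarova. Improved nonparametric estimation of the drift in diffusion processes. arXiv:1710.03550 (2017).
11. J. Sacks. Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34 (1963), 751–768.
12. S. L. Sclove, C. Morris, R. Radhakrishnan. Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43 (1972), 1481–1490.
13. P. Y.-S. Shao, W. E. Strawderman. Improving on the James–Stein positive-part estimator. *Ann. Statist.* 22 (1994), 1517–1538.
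14. R. J. Tibshirani. Degrees of freedom and model search. *Statist. Sinica* 25 (2015), 1265–1296.
15. R. J. Tibshirani, S. Rosset. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114 (2019), 697–712.
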